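\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\loss}{loss}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Profile maximum likelihood for several populations: NP-hardness,
optimal approximation, and the price of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Profile maximum likelihood (PML) fits distributions to data from which the names
of the symbols have been erased. Applied to samples from $d\ge2$ populations, it
gives a single plug-in estimator for all symmetric relations between them, such
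as total variation distance or KL divergence. With $n$ samples, the best known
polynomial-time algorithm, due to Charikar, Shiragur and Sidford, approximates the
maximum likelihood within a factor $\exp(\tilde O(n^{1-1/(2d+1)}))$.

We determine the approximability of this problem for every fixed $d\ge2$. A factor
$\exp(\tilde O(n^{d/(d+2)}))$ is achievable in randomized polynomial time, and any
smaller exponent is \emph{NP-hard}. For two populations, this lowers the exponent
from $4/5$ to its optimal value $1/2$. The reduction shows that the profile
likelihood can count orientations of a planar graph with prescribed in-degrees.

The same exponent governs the statistics of PML. The failure probability of the
plug-in estimator exceeds that of the best estimator for any given property by a
factor of at most $\exp(\tilde O(n^{d/(d+2)}))$, and this exponent is also optimal.
\end{abstract}

\section{Introduction}

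Many questions in learning and testing ask how several unknown distributions are
related: how far apart they are, for example, or how much of their support they
share. Fix $d\ge2$, and let $p=(p^1,\dots,p^d)$ be a tuple of distributions on a
finite or countable alphabet $\X$. We draw $n_c\ge1$ independent samples from each
$p^c$, and write $n=\sum_c n_c$. Every symbol then has a \emph{count vector} in
$\Z_{\ge0}^d$. The multiset $\phi=\{f_1,\dots,f_m\}$ of nonzero count vectors is
the \emph{profile} of the data, and its probability is
\begin{equation}\label{eq:lik}
\PP(p,\phi)=C_\phi\sum_{\sigma:[m]\hookrightarrow\X}\ \prod_{j=1}^m\prod_{c=1}^d
p^c(\sigma(j))^{f_{jc}},
\end{equation}
where the sum is over injections and $C_\phi$ does not depend on $p$. A maximizer
is called a \emph{profile maximum likelihood} (PML) tuple. We measure the quality
of an approximate maximizer by
\[
\loss(p,\phi):=\log\frac{\sup_q\PP(q,\phi)}{\PP(p,\phi)}.
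\]

The appeal of PML is its universality. One fits a tuple $\hat p$ once, and then
estimates any property $g(p)$ that is invariant under relabeling $\X$ by
$g(\hat p)$. This raises two questions.
\begin{enumerate}
\item \emph{Computation}: the objective \eqref{eq:lik} is a permanent, and it is
not concave in $p$. How small a loss can be guaranteed in time polynomial in $n$?
\item \emph{Statistics}: how much more often does $g(\hat p)$ fail than an
estimator designed for $g$?
\end{enumerate}
We answer both up to logarithmic factors in the exponent, and both answers are
given by
\[
D:=n^{d/(d+2)}.
\]
Throughout, implied constants may depend on $d$, and $n$ is sufficiently large.
Algorithms and estimation rules output finitely supported tuples.

\begin{enumerate}
\item \textbf{Approximation by posterior sampling}: we fit a sparse Poisson
mixture to the count vectors, and draw the rates of each symbol from their
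posterior.
\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm which, on every profile, outputs a
tuple of loss $O(D\log^{d+1}n)$ with probability at least $1-e^{-D}$.
\end{theorem}
Section~\ref{s:alg} gives the algorithm and its analysis.

\item \textbf{NP-hardness of any better exponent}: our main result is a matching
lower bound. It holds when the samples are written out in full, and both when $\X$
is infinite and when it consists of the observed symbols alone.
\begin{theorem}\label{thm:hard}
Let $\beta>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
achieves loss $n^{d/(d+2)-\beta}$ on every profile. Unless
$\mathrm{RP}=\mathrm{NP}$, no randomized one does so with probability $2/3$. Under
the Exponential Time Hypothesis, there is a constant $C$ such that no
deterministic polynomial-time algorithm achieves loss $D/\log^C n$.
\end{theorem}
The reduction is in Section~\ref{s:hard}.

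\item \textbf{The price of universality}: the next bound applies to every
approximate maximizer, however it is computed.
\begin{theorem}\label{thm:comp}
Let $g$ be a real function of tuples. Suppose that an estimator $\hat g(\phi)$
satisfies $\Pr_q[|\hat g-g(q)|>\epsilon]\le\delta$ for every tuple $q$. Then for
every (possibly randomized) rule $\phi\mapsto\hat p$, every $p$, and every
$\Delta\ge0$,
\[
\Pr_p\big[\loss(\hat p,\phi)\le\Delta\ \text{ and }\ |g(\hat p)-g(p)|>2\epsilon\big]
\le\delta\exp\big(O((\Delta+D\log^d n)\log n)\big).
\]
\end{theorem}
In particular, suppose $g$ has an estimator with
$\delta=\exp(-\epsilon^2n^{1-o(1)})$. Then plugging in the output of
Theorem~\ref{thm:alg} gives error at most $2\epsilon$ with high probability, as
soon as $\epsilon\ge n^{-1/(d+2)+\beta}$ for a fixed $\beta>0$. We prove the
theorem in Section~\ref{s:comp}.

\item \textbf{Optimality of this price}: even an exact maximizer cannot improve
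the exponent.
\begin{theorem}\label{thm:tight}
Let $\X$ be infinite. There is a constant $\epsilon>0$ such that for infinitely
many sample sizes, some symmetric property $g$ and some tuple $p$ satisfy the
following. The hypothesis of Theorem~\ref{thm:comp} holds with
$\delta=\exp(-\Omega(D/\log^2n))$, but every rule whose loss is always at most
$D/\log^3n$ has $\Pr_p[|g(\hat p)-g(p)|>2\epsilon]\ge\epsilon$.
\end{theorem}
The example is constructed in Section~\ref{s:tight}.
\end{enumerate}

\section{Background and related work}

\subsection{Algorithms for profile maximum likelihood}

PML was introduced for one population by Orlitsky, Santhanam, Viswanathan and
Zhang \cite{OSVZ}. Heuristics for computing it include the Bethe approximation
\cite{Von} and the clustering method of Pavlichin, Jiao and Weissman \cite{PJW},
who also treat several populations. The first provable algorithm is due to
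Charikar, Shiragur and Sidford. To our knowledge, theirs is still the best
published guarantee for $d\ge2$.

\begin{theorem}[\cite{CSS}]\label{thm:css}
For fixed $d$, loss $\tilde O(n^{1-1/(2d+1)})$ is achievable in polynomial time.
\end{theorem}

Later work concentrated on $d=1$. Anari, Charikar, Shiragur and Sidford obtained
loss $O(\sqrt n\log n)$ \cite{ACSSa}, and then $O(k\log n)$ for profiles with $k$
distinct counts \cite{ACSSb}. Charikar, Jiang, Shiragur and Sidford \cite{CJSS}
obtained loss $\tilde O(n^{1/3})$ against a weaker benchmark, namely the best
distribution on a coarse grid. With $d$ populations there can be
$\Theta(n^{d/(d+1)})$ distinct count vectors, so a bound in terms of their number
cannot reach $D$. We know of no earlier hardness of approximation result for
$d\ge2$.

Han, Niles-Weed, Shen and Wu \cite[Appendix D.1]{HNSW} observe that the
nonparametric maximum likelihood estimator for Poisson mixtures is a convex
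relaxation of PML. Our algorithm rounds this relaxation. Its analysis rests on a
bound for permanents of low rank (Lemma~\ref{lem:per}). Such a bound was proved in
\cite{ACSSa} for \emph{nonnegative} rank; we need it for ordinary rank.

\subsection{Competitive analysis}

Acharya, Das, Orlitsky and Suresh \cite{ADOS} showed that the PML plug-in
estimator multiplies the failure probability $\delta$ by at most the number of
possible profiles. Acharya \cite{Ach} applied this argument to two populations in
order to estimate KL divergence. In general the number of profiles is
$\exp(O(n^{d/(d+1)}))$. For $d=1$, Han and Shiragur \cite{HS} used chaining to
improve the bound to $\delta^{1-c}\exp(O(n^{1/3+c}))$ for every $c>0$, and Han
\cite{Han} showed that the exponent $1/3$ is optimal.

Theorems~\ref{thm:comp} and~\ref{thm:tight} find the exponent for all $d\ge2$. Our
upper bound uses a dimension count in place of chaining, and is linear in
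$\delta$. For two populations and $\delta=\exp(-\epsilon^2n^{1-o(1)})$, earlier
results cover $\epsilon\gg n^{-1/10}$ in polynomial time and $\epsilon\gg n^{-1/6}$
with unlimited computation. Ours cover $\epsilon\gg n^{-1/4}$ in polynomial time.

\section{Technical tools}

\subsection{The Poisson form of the likelihood}

Squares, square roots and floors of vectors are taken coordinatewise, and
$\|\cdot\|$ is the Euclidean norm. For $\lambda\in\R_{\ge0}^d$ and
$f\in\Z_{\ge0}^d$, let
\[
a(\lambda,f):=\prod_{c=1}^d e^{f_c-\lambda_c}(\lambda_c/f_c)^{f_c},
\]
where the factor is $e^{-\lambda_c}$ if $f_c=0$. For a summable family
$\lambda=(\lambda_i)_{i\in\X}$ of such vectors, which we call \emph{rows}, define
\begin{equation}\label{eq:F}
F(\lambda,\phi):=\sum_{\sigma:[m]\hookrightarrow\X}\ \prod_{j=1}^m
a(\lambda_{\sigma(j)},f_j)\prod_{i\notin\sigma([m])}a(\lambda_i,0),
\qquad F^*(\phi):=\sup_\lambda F(\lambda,\phi).
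\end{equation}
If $F(\lambda,\phi)>0$, put $s_c=\sum_i\lambda_{ic}$ and
$p^c(i)=\lambda_{ic}/s_c$. Comparison with \eqref{eq:lik} gives
$F(\lambda,\phi)=C'_\phi\,\PP(p,\phi)\prod_c e^{-s_c}s_c^{n_c}$, and the last
product is largest when $s_c=n_c$. Hence
\begin{equation}\label{eq:loss}
\loss(p,\phi)\le\log\big(F^*(\phi)/F(\lambda,\phi)\big),
\end{equation}
with equality for the rows $\lambda(p)$ given by $\lambda(p)_{ic}:=n_c\,p^c(i)$.

\begin{lemma}\label{lem:kernel}
Let $\rho=\|\sqrt\lambda-\sqrt f\|$.
\begin{enumerate}
\item[(a)] $a(f,f)=1$ and $a(\lambda,f)\le e^{-\rho^2}$.
\item[(b)] If all coordinates of $\sqrt f$ are at least $Y\ge2\rho$, then
$-\log a(\lambda,f)=2\rho^2+O(\rho^3/Y)$.
\item[(c)] If $\lambda_c\le1$ and $f_c\ge8$, then
$a(\lambda,f)\le\lambda_ce^{-f_c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one coordinate. The case $f=0$ of (a) is immediate. For $f>0$ and
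$u=\sqrt{\lambda/f}-1$, we have $-\log a=fu^2+2f(u-\log(1+u))$. Now
$u-\log(1+u)$ is nonnegative, and equals $u^2/2+O(|u|^3)$ for $|u|\le1/2$. This
gives (a) and (b). In (c), the $c$th factor is at most
$\lambda_c(e/f_c)^{f_c}$, and the others are at most $1$.
\end{proof}

\subsection{Low-rank approximation}

Call $\lfloor\sqrt f\rfloor\in\Z_{\ge0}^d$ the \emph{cell} of $f$. The following
count is the source of the exponent $d/(d+2)$.

\begin{lemma}\label{lem:cells}
The count vectors of a profile lie in $O(D)$ cells. If $f$ and $f'$ lie in the
same cell, then $a(f',f)\ge e^{-4d}$.
\end{lemma}
\begin{proof}
Let $t=\lceil n^{1/(d+2)}\rceil$. There are $t^d$ cells with all coordinates below
$t$, and every other occupied cell accounts for at least $t^2$ samples. So at most
$t^d+n/t^2=O(D)$ cells are occupied. In a coordinate where the common cell has
value $k\ge1$, we have
$f\log(f/f')-f+f'\le(f-f')^2/f'\le(2k)^2/k^2$. If $k=0$, then $f=f'=0$.
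\end{proof}

\begin{lemma}\label{lem:rank}
Let $\tau=n^{-5}$. There is a kernel $\underline a$ with
\[
0\le\underline a(\lambda,f)\le a(\lambda,f)\le\underline a(\lambda,f)
+\tau\sum_c\min(1,\lambda_c),
\]
such that $\underline a(\lambda,f)=\langle u_k(\lambda),v(f)\rangle$ whenever $f$
lies in cell $k$. The vectors $u_k(\lambda)$ and $v(f)$ have dimension
$b=O(\log^dn)$, and can be computed to polynomially many bits in polynomial time.
\end{lemma}

The proof is a local Taylor expansion, which we defer to Appendix~\ref{app:rank}.

\subsection{Permanents of low-rank matrices}

We use the complex Gaussian representation of the permanent. It was applied to
positive semidefinite matrices in \cite{AGOS}, and to permutation mixtures in
\cite{HN}.

\begin{lemma}\label{lem:per}
If an $N\times N$ matrix $A$ has positive entries and rank at most $r$, then
\[
\per A\le(N+1)^r\,N!\prod_{j=1}^N\Big(\frac1N\sum_{i=1}^NA_{ij}\Big).
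\]
\end{lemma}
\begin{proof}
By Sinkhorn's theorem \cite{Sin}, $A_{ij}=\alpha_iP_{ij}\beta_j$ with $P$ doubly
stochastic and $\alpha,\beta>0$. By the weighted AM--GM inequality,
\[
\prod_j\sum_iA_{ij}\ge\prod_j\Big(\beta_j\prod_i\alpha_i^{P_{ij}}\Big)
=\prod_i\alpha_i\prod_j\beta_j.
\]
It therefore suffices to show that $\per P\le(N+1)^rN!/N^N$.

The matrix $P$ has rank at most $r$ and operator norm $1$. So $P=UV^T$, where
$U,V\in\R^{N\times r}$ have operator norm at most $1$. Let $\zeta$ be a standard
complex Gaussian vector in $\mathbb C^r$. Wick's formula gives
$\per P=\E\prod_i(U\zeta)_i\prod_j\overline{(V\zeta)_j}$. By AM--GM, each of the
two products has modulus at most $(\|\zeta\|^2/N)^{N/2}$. Finally,
$\E\|\zeta\|^{2N}=N!\binom{N+r-1}{r-1}\le N!\,(N+1)^r$.
\end{proof}

\section{Approximation by posterior sampling: proof of Theorem~\ref{thm:alg}}
\label{s:alg}

We first make the problem finite. Let $N=\min(|\X|,n^2)$. If $|\X|>n^2$, push any
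tuple forward along a uniformly random map $\X\to[N]$. With probability at least
$1/2$ the map is injective on the observed symbols, and then the profile is
unchanged. So restricting to $N$ symbols costs at most a factor $2$ in likelihood.

Set $f_{m+1}=\dots=f_N=0$. On $N$ symbols, $(N-m)!\,F(\lambda,\phi)$ equals
\[
Z(\lambda):=\per\big(a(\lambda_i,f_j)\big)_{i,j\le N}.
\]
The maximum $Z^*$ is attained with rows in $[0,n]^d$. Rounding each row up to the
grid $\Lambda=\{0,1/N,\dots,n\}^d$ multiplies each entry by at least $e^{-d/N}$.
Hence $Z^*\le e^d\max_{\lambda\in\Lambda^N}Z(\lambda)$.

Round the vectors of Lemma~\ref{lem:rank} to rationals so that their inner products
change by at most $\tau$, and add $(d+2)\tau$ to each inner product. The result is
a matrix $\bar a(x,f_j)$, indexed by $x\in\Lambda$ and $j\le N$, with
\[
a+\tau\le\bar a\le a+(d+3)\tau.
\]
By Lemma~\ref{lem:cells}, its rank is $r=O(D\log^dn)$. For a distribution $\pi$ on
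$\Lambda$, define
\[
\bar\Phi(\pi)=\prod_{j=1}^N\sum_x\pi_x\,\bar a(x,f_j),\qquad
\Phi(\pi)=\prod_{j=1}^N\sum_x\pi_x\,a(x,f_j).
\]
Apply Lemma~\ref{lem:per} to the matrix $(\bar a(\lambda_i,f_j))$, and take $\pi$
to be the empirical distribution of the rows. This gives
\begin{equation}\label{eq:relax}
Z^*\le e^d(N+1)^r\,N!\,\max_\pi\bar\Phi(\pi).
\end{equation}

\medskip
\noindent\textbf{Algorithm} \textsc{Posterior-PML}.
\begin{enumerate}
\item Find $\pi$ with $\bar\Phi(\pi)\ge e^{-1}\max\bar\Phi$.
\item Reduce the support of $\pi$ to at most $r+1$ points, without changing any
factor of $\bar\Phi(\pi)$.
\item Choose one of the vectors $f_1,\dots,f_N$ from each occupied cell, and let
$\nu$ be uniform on the chosen vectors. Put
$\pi'=(1-\frac1{2N})\pi+\frac1{2N}\nu$.
\item Independently for each $j\le N$, set $\lambda_j=x$ with probability
proportional to $\pi'_x\,a(x,f_j)$. Output the tuple obtained by normalizing
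$\lambda$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step 1 maximizes the concave function $\log\bar\Phi$, whose partial derivatives are
at most $2N/\tau$, over a simplex of polynomial dimension. Step 2 is
Carath\'eodory's theorem, carried out by Gaussian elimination. Both take polynomial
time.

By Lemma~\ref{lem:cells}, the $\nu$ part of $\pi'$ contributes at least
$e^{-4d}/(2N^2)\ge(d+3)\tau$ to each factor of $\Phi(\pi')$. It follows that
\begin{equation}\label{eq:repair}
\Phi(\pi')\ge\Big(1-\frac1{2N}\Big)^N\bar\Phi(\pi)\ge\frac12\bar\Phi(\pi).
\end{equation}

Let $h_x$ be the number of indices $j$ with $\lambda_j=x$, and let $Q(h)$ be the
probability that Step 4 produces the histogram $h$. Each sequence with histogram
$h$ appears $\prod_xh_x!$ times in the permanent $Z(\lambda)$. Therefore
\begin{equation}\label{eq:hist}
Q(h)=\frac{Z(\lambda)}{\Phi(\pi')}\prod_x\frac{(\pi'_x)^{h_x}}{h_x!}
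\le\frac{Z(\lambda)}{N!\,\Phi(\pi')},
\end{equation}
because a multinomial probability is at most $1$.

The support of $\pi'$ has size $r'=O(D\log^dn)$, so there are at most $(N+1)^{r'}$
histograms. With probability at least $1-e^{-D}/2$, the one drawn has
$Q(h)\ge(N+1)^{-r'}e^{-D}/2$. Implementing Step 4 with polynomially many bits adds
at most $e^{-D}/2$ to the failure probability. On success,
\eqref{eq:relax}--\eqref{eq:hist} give
$\log(Z^*/Z(\lambda))=O(D\log^{d+1}n)$, and \eqref{eq:loss} finishes the proof.
\end{proof}

\section{Counting orientations with profiles: proof of Theorem~\ref{thm:hard}}
\label{s:hard}

We draw a graph in the space of count vectors, with many identical symbols at each
vertex and a single symbol near the middle of each edge. The symbol on an edge is
best explained by an extra row at one of its endpoints, since any row at that
endpoint could then have produced it. A tuple thus decides how many extra rows each
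vertex receives, and its likelihood sums over all orientations with these
in-degrees. We first show that maximizing such a sum is hard.

\subsection{An orientation problem}

Computing the independence number $\alpha(G)$ is NP-hard for planar graphs of
maximum degree $3$ \cite{GJ}. Subdividing an edge twice raises $\alpha$ by exactly
one, so we may assume that $G$ has no triangles. We also assume that it has no
isolated vertices, and that its number $s$ of vertices is large.

In polynomial time, $G$ can be drawn in an $O(s)\times O(s)$ grid, with its edges
as internally disjoint grid paths \cite{Val,TT}. Scale the drawing by $10$, and
replace each integer point on it by the unit square centered there. Cut each edge
of $G$ between two consecutive squares, halfway along one of its length-$10$
segments. This leaves one polygon for each vertex $v$ of $G$. Its boundary $C_v$ is
a simple cycle in a unit grid. If $u$ and $v$ are adjacent, then $C_u$ and $C_v$
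meet in exactly one unit edge, which we call a \emph{contact}. Otherwise they are
disjoint. Distinct contacts are disjoint.

Let $H=\bigcup_vC_v$, a graph with $O(s^2)$ vertices and edges. Deleting the
contacts splits $C_v$ into $\deg(v)$ paths, called \emph{arcs}. Mark exactly three
edges on the arcs of each $C_v$, with at least one on every arc. Give each marked
edge a \emph{default} direction, clockwise along $C_v$. Put $\eta=s^{-5}$. An
orientation which reverses $j$ marked edges has \emph{weight} $\eta^j$. Let
$M(\mathbf k)$ be the total weight of the orientations of $H$ with in-degree vector
$\mathbf k$, and let $M^*=\max_{\mathbf k}M(\mathbf k)$.

\begin{lemma}\label{lem:cycles}
Every cycle of $H$ other than the $C_v$ contains at least four marked edges.
\end{lemma}
\begin{proof}
A cycle is a union of whole arcs and contacts, and it contains at least one arc.
List the vertices of $G$ to which its arcs belong, in cyclic order, merging
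consecutive repeats. If only one vertex $v$ remains, the cycle lies in $C_v$ and so
equals it. Otherwise the list is a closed walk in $G$, whose length is not $3$. If
the length is at least $4$, the cycle contains four arcs. If the walk is $u,v$,
then the stretch belonging to $u$ is a path in $C_u$ that begins with an arc and
joins the two ends of the contact $uv$. This path contains all three marked edges
of $C_u$, and an arc of $C_v$ supplies a fourth.
\end{proof}

\begin{lemma}\label{lem:orient}
\begin{enumerate}
\item[(a)] In any subgraph of $H$, the orientations with a given in-degree vector
have total weight at most $2$.
\item[(b)] Given $\mathbf k$, one can compute $M(\mathbf k)$ within $O(\eta^3/s)$
in polynomial time.
\item[(c)] $M^*\ge1$ and $M^*=1+\alpha(G)\eta^3+O(\eta^3/s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every cycle contains a marked edge, so the unmarked edges form a forest. An
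orientation of a forest is determined by its in-degrees, and is found by peeling
leaves. So for each set $S$ of marked edges, at most one orientation with the given
in-degrees reverses exactly $S$, and we can test efficiently whether one does. The
total weight is at most $(1+\eta)^{3s}\le2$, and the sets with $|S|\ge4$ contribute
$O(s^4\eta^4)=O(\eta^3/s)$. This proves (a) and (b).

For (c), fix $\mathbf k$. If $S=\emptyset$ does not occur, then
$M(\mathbf k)=O(s\eta)$. Otherwise, let $o$ be the corresponding orientation. Any
other orientation with the same in-degrees is obtained by reversing an
edge-disjoint union of directed cycles of $o$. If at most three marked edges are
reversed, this union is a single $C_v$, by Lemma~\ref{lem:cycles}. Thus
\[
M(\mathbf k)=1+\eta^3\,\#\{v:\ C_v\text{ is directed clockwise in }o\}+O(\eta^3/s).
\]
For adjacent $u$ and $v$, the clockwise directions of $C_u$ and $C_v$ disagree on
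their contact. So the set being counted is independent. Conversely, the cycles of
an independent set are disjoint, so they can all be directed clockwise while every
marked edge keeps its default.
\end{proof}

\subsection{The profile}

Set
\[
B=s^{80},\qquad W=B^3,\qquad L=2\sqrt{\log B},\qquad
\kappa=B^{-1/3},\qquad\gamma=B^{-1/4},
\]
and let $Y\ge B$ be an integer to be chosen later. Place
$T=\Omega(Y^d/(s^2L^d))$ vertex-disjoint copies of $H$ along the edges of the
lattice $L\Z^d$, inside $[Y,2Y]^d$. This is where we use $d\ge2$. From now on, $v$
and $e$ denote vertices and edges of these copies.

Let $y_v$ be the position of $v$. If $e$ is unmarked, let $y_e$ be its midpoint and
put $h_e=0$. If $e$ is marked, obtain $y_e$ by moving its midpoint towards its
default head by
\[
h_e=\frac{\log(1/\eta)}{4L}=\frac L{256}.
\]
Let $f_v$ and $f_e$ be integer vectors within $1$ of $y_v^2$ and $y_e^2$ in each
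coordinate. The profile $\phi$ consists of $W$ copies of each $f_v$ and one copy of
each $f_e$. Its sample size satisfies
\begin{equation}\label{eq:size}
n\ge Y,\qquad n=O(Ts^2WY^2),\qquad n=O(WY^{d+2}).
\end{equation}

Put $B_e=We^{-2(L/2-h_e)^2}$, so that $B_e\ge B$. Give a row $\lambda$ the weights
\[
\omega(\lambda,0)=a(\lambda,0),\qquad\omega(\lambda,v)=a(\lambda,f_v),\qquad
\omega(\lambda,e)=a(\lambda,f_e)/B_e.
\]
A \emph{labeling} $\ell$ assigns to each row the label $0$, a vertex, or an edge,
using each vertex exactly $W$ times and each edge exactly once. Up to a factor that
does not depend on $\lambda$, the function $F(\lambda,\phi)$ equals
\[
\tilde F(\lambda)=\sum_\ell\prod_i\omega(\lambda_i,\ell(i)).
\]

For an endpoint $v$ of $e$, let $w_{ev}=\eta$ if $e$ is marked and $v$ is its
default tail, and $w_{ev}=1$ otherwise. Suppose that
$\|\sqrt\lambda-\sqrt{f_v}\|\le\kappa$. Lemma~\ref{lem:kernel}(b) gives
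$-\log a(\lambda,f_e)=2\|y_v-y_e\|^2+O(L\kappa+L^3/Y)$. Since $e^{-4Lh_e}=\eta$ on
marked edges, we obtain
\begin{equation}\label{eq:edge}
e^{-\gamma}\,\frac{w_{ev}}W\le\omega(\lambda,e)\le e^{\gamma}\,\frac{w_{ev}}W.
\end{equation}

\begin{lemma}\label{lem:complete}
Some $\lambda$ with exactly $m$ nonzero rows has
$\tilde F(\lambda)\ge e^{-O(Ts^2\gamma)}(M^*)^T$.
\end{lemma}
\begin{proof}
Take $\mathbf k$ attaining $M^*$, and in each copy put $W+k_v$ rows at $f_v$. Fix
an orientation of all the copies with these in-degrees. Give each edge label to a
different row at the head of that edge, and give the remaining rows at $f_v$ the
label $v$. This can be done in $\prod_v(W+k_v)!/W!\ge\prod_vW^{k_v}$ ways. Now
apply \eqref{eq:edge} and sum over orientations.
\end{proof}

\subsection{Reading in-degrees from a tuple}

Let $p$ be any tuple, and let $\lambda=\lambda(p)$. Row $i$ has \emph{home} $v$ if
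$\|\sqrt{\lambda_i}-\sqrt{f_v}\|\le2$. Let $k_v$ be the number of rows with home
$v$, minus $W$. Write $\mathbf k^t$ for the restriction of this vector to the $t$th
copy of $H$, and put
\[
\mu(p)=\max\{1,M(\mathbf k^1),\dots,M(\mathbf k^T)\}\le M^*.
\]

\begin{lemma}\label{lem:sound}
$\tilde F(\lambda(p))\le e^{O(Ts^2\gamma)}\mu(p)^T$.
\end{lemma}
\begin{proof}
A row with home $v$ is a \emph{core} row if
$\|\sqrt{\lambda_i}-\sqrt{f_v}\|\le\kappa$, and an \emph{outer} row otherwise. We
declare the following labels \emph{regular}:
\begin{itemize}
\item for a core row, its home and the edges incident to its home;
\item for an outer row, its home;
\item for a row without a home, the label $0$.
\end{itemize}
Let $\epsilon_i$ be the total weight of the irregular labels of row $i$. Let
$r_i=1$ for a core row, and let $r_i$ be the weight of the unique regular label for
any other row.

\emph{Step 1: summing over regular labels.} Fix the set $I$ of rows with irregular
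labels, together with their labels. A row in $I$ \emph{touches} the copy containing
its home and the copy containing its label, when these exist. So at most $2|I|$
copies are touched.

Consider a completion of the labeling by regular labels. Direct each edge not used
by $I$ towards the home of the row carrying it. For each $v$, the data we have
fixed determine both the number of rows outside $I$ with home $v$ and how many of
these must be labeled $v$. The in-degree of $v$ is the difference of the two
numbers, so it is also determined. In an untouched copy, all edges are directed and
this in-degree is $k_v$.

In-degrees are at most $4$. So if a completion exists, each home has at most $W+4$
rows outside $I$, and an orientation of $j$ edges arises from at most $(W+4)^j$
completions. By \eqref{eq:edge} and Lemma~\ref{lem:orient}(a), the total weight of
all completions is at most
\[
e^{O(Ts^2\gamma)}\,\mu(p)^T\,2^{2|I|}\prod_{i\notin I}r_i.
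\]
Summing over $I$ and its labels gives
\begin{equation}\label{eq:product}
\tilde F(\lambda)\le e^{O(Ts^2\gamma)}\mu(p)^T\prod_i(r_i+4\epsilon_i).
\end{equation}

\emph{Step 2: bounding the product.} The points $\sqrt{f_v}$ and $\sqrt{f_e}$ are
$1$-separated. By Lemma~\ref{lem:kernel}(a), those at distance at least $\rho$ from
$\sqrt{\lambda_i}$ have total $a$-value $O((1+\rho)^de^{-\rho^2})$. In particular,
the edge labels of any row have total weight $O(1/B)$. For a row with a home, the
label $0$ has weight at most $e^{-Y}\le B^{-4}$. There are four cases.
\begin{itemize}
\item If $\|\lambda_i\|_1<1$, then $r_i\le1-\|\lambda_i\|_1/2$.
Lemma~\ref{lem:kernel}(c) gives
$\epsilon_i=O(Y^de^{-Y^2})\|\lambda_i\|_1$, so $r_i+4\epsilon_i\le1$.
\item If row $i$ has no home and $\|\lambda_i\|_1\ge1$, then $r_i\le1/e$. At most
one vertex is within distance $L/3$, so $\epsilon_i\le e^{-4}+o(1)$. Again
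$r_i+4\epsilon_i\le1$.
\item For an outer row, $r_i\le e^{-\kappa^2}$. The other vertices are at distance
at least $L-3$, so $\epsilon_i=O(1/B)=o(\kappa^2)$. Again $r_i+4\epsilon_i\le1$.
\item For a core row, the irregular vertices and edges are at distance at least
$L-2\kappa$. Since $e^{-L^2}=B^{-4}$, we get $\epsilon_i=O(L^dB^{-4})$.
\end{itemize}
A core row has $\|\lambda_i\|_1\ge Y^2/2$, and $\sum_i\|\lambda_i\|_1=n$. By
\eqref{eq:size}, there are $O(Ts^2W)$ core rows. The product in \eqref{eq:product}
is therefore at most $\exp(O(Ts^2L^d/B))\le\exp(O(Ts^2\gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By \eqref{eq:size}, $D=O(WY^d)=O(s^{240}Y^d)$. On the other hand,
$T\eta^3/s=\Omega(Y^d/(s^{18}L^d))$. So for large $s$, any tuple $p$ of loss at most
$D/s^{260}$ has loss at most $T\eta^3/s$. Since $s^2\gamma\le\eta^3/s$,
Lemmas~\ref{lem:complete} and~\ref{lem:sound} give
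$\log\mu(p)\ge\log M^*-O(\eta^3/s)$. Lemma~\ref{lem:orient}(c) then yields
\[
\frac{\mu(p)-1}{\eta^3}=\alpha(G)+O(1/s).
\]
By Lemma~\ref{lem:orient}(b), we can thus recover $\alpha(G)$ from $p$ in
polynomial time.

For the first two claims, assume $\beta<1$ and take
$Y=s^{\lceil260/\beta\rceil}$. The sample then has size polynomial in $s$, and
$n^{d/(d+2)-\beta}\le D/s^{260}$. A deterministic algorithm would give
$\mathrm{P}=\mathrm{NP}$. A randomized one would give
$\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{RP}=\mathrm{NP}$.

Finally, our independent set problem is NP-hard. So under the Exponential Time
Hypothesis, it cannot be solved in time $2^{O(s^c)}$ for some $c>0$. Take
$Y=2^{\lceil s^c\rceil}$ and $C=261/c$. Then $n=2^{O(s^c)}$ and
$D/\log^Cn\le D/s^{260}$, which proves the last claim.
\end{proof}

\section{Competitiveness by counting dimensions: proof of Theorem~\ref{thm:comp}}
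\label{s:comp}

The idea is that near-optimal likelihoods are captured by a few vector spaces of
dimension $\exp(\tilde O(D))$. We can then take a union bound over a basis of each
space, in place of a union bound over profiles.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By conditioning on its randomness, we may assume that the rule
$\phi\mapsto\hat p_\phi$ is deterministic. Let
$\mathcal G=\{\phi:|\hat g(\phi)-g(p)|\le\epsilon\}$. Let $\mathcal B$ be the set
of $\phi\in\mathcal G$ for which $\hat p_\phi$ has loss at most $\Delta$ and
$|g(\hat p_\phi)-g(p)|>2\epsilon$. The probability in the theorem is at most
\begin{equation}\label{eq:bad}
\delta+e^\Delta\sum_{\phi\in\mathcal B}\PP(\hat p_\phi,\phi).
\end{equation}
If $\phi\in\mathcal B$, then $\hat g$ is more than $\epsilon$ away from
$g(\hat p_\phi)$ everywhere on $\mathcal G$. Hence
\begin{equation}\label{eq:rare}
\sum_{\phi'\in\mathcal G}\PP(\hat p_\phi,\phi')\le\delta
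\qquad\text{for all }\phi\in\mathcal B.
\end{equation}

\emph{Step 1: few count vectors need the exact kernel.} For $S\subseteq[m]$, define
$F_S$ by \eqref{eq:F}, with $a(\cdot,f_j)$ replaced by $\underline a(\cdot,f_j)$ for
$j\in[m]\setminus S$. Define $E_S$ in the same way, but also replace $a(\cdot,f_j)$
by $(a-\underline a)(\cdot,f_j)$ for $j\in S$. Then $0\le E_S\le F_S\le F$ and
$F=\sum_SE_S$.

Let $\phi\in\mathcal B$ and $\lambda^\phi=\lambda(\hat p_\phi)$. In
$E_S(\lambda^\phi,\phi)$, fix the values of $\sigma$ on $S$. The sum of the remaining
factors is at most $F(\lambda',\phi)\le F^*(\phi)$, where $\lambda'$ is obtained by
moving row $\sigma(j)$ to $f_j$ for each $j\in S$. By Lemma~\ref{lem:rank},
$\sum_i(a-\underline a)(\lambda_i^\phi,f_j)\le\tau n=n^{-4}$. Therefore
$E_S(\lambda^\phi,\phi)\le n^{-4|S|}F^*(\phi)$. With $t=\lceil\Delta\rceil$, this
gives
\[
\sum_{|S|>t}E_S(\lambda^\phi,\phi)\le F^*(\phi)\sum_{j>t}n^{-3j}
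\le\tfrac12e^{-\Delta}F^*(\phi)\le\tfrac12F(\lambda^\phi,\phi).
\]
So we can choose a set $S(\phi)$ of size at most $t$ such that
\begin{equation}\label{eq:S}
F(\lambda^\phi,\phi)\le2(n+1)^t\,F_{S(\phi)}(\lambda^\phi,\phi).
\end{equation}

\emph{Step 2: counting dimensions.} The \emph{signature} of $\phi$ consists of the
multiset $\{f_j:j\in S(\phi)\}$ and the multiset of cells $k_j$ of the other count
vectors. By Lemma~\ref{lem:cells}, there are $n^{O(t+D)}$ signatures. Let
$\mathcal B'\subseteq\mathcal B$ be the profiles with one given signature.

For $\phi\in\mathcal B'$ and finitely supported $\lambda$, only injections into the
support of $\lambda$ contribute to $F_{S(\phi)}(\lambda,\phi)$. In this finite sum,
substitute
\[
\underline a(\lambda_i,f_j)=\sum_{l\le b}u_{k_j}(\lambda_i)_l\,v(f_j)_l
\qquad(j\notin S(\phi)).
\]
For each choice of indices $(l_j)$, we obtain $\prod_jv(f_j)_{l_j}$ times a sum over
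injections. That sum is unchanged by permuting the positions $j$. So it depends
only on $\lambda$, the signature, and the multiset of pairs $(k_j,l_j)$. Given the
signature, the number of such multisets is at most $K=(n+1)^{O(Db)}$. Collecting
terms, we find vectors $U(\lambda),V(\phi)\in\R^K$ with
\[
F_{S(\phi)}(\lambda,\phi)=\langle U(\lambda),V(\phi)\rangle
\qquad\text{for all }\phi\in\mathcal B'.
\]

\emph{Step 3: a union bound over a basis.} From the finite set
$\{U(\lambda^\phi):\phi\in\mathcal B'\}$, choose a basis of its span with maximal
volume. This is a barycentric spanner in the sense of \cite{AK}: by Cramer's rule,
every member of the set has coefficients in $[-1,1]$ in this basis. Say the basis
comes from $\phi_1,\dots,\phi_{K'}$, where $K'\le K$. Since $0\le F_S\le F$, every
$\phi\in\mathcal B'$ satisfies
\[
F_{S(\phi)}(\lambda^\phi,\phi)\le\sum_{i\le K'}F_{S(\phi)}(\lambda^{\phi_i},\phi)
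\le\sum_{i\le K'}F(\lambda^{\phi_i},\phi).
\]
For fixed $\phi$, the quantity $F(\lambda(q),\phi)$ is proportional to
$\PP(q,\phi)$. So \eqref{eq:S} and \eqref{eq:rare} give
\[
\sum_{\phi\in\mathcal B'}\PP(\hat p_\phi,\phi)
\le2(n+1)^t\sum_{i\le K'}\sum_{\phi\in\mathcal G}\PP(\hat p_{\phi_i},\phi)
\le2(n+1)^tK\delta.
\]
Summing over signatures and substituting in \eqref{eq:bad} proves the theorem.
\end{proof}

\section{The price cannot be lowered: proof of Theorem~\ref{thm:tight}}
\label{s:tight}

When the count vectors are well separated, PML essentially returns the empirical
distributions. A fresh sample from the fitted tuple then carries the sampling noise
twice, and we choose a property that detects this.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $Y\to\infty$ and $L=\lceil\log Y\rceil$. Let $y_1,\dots,y_T$ be the points of
$L\Z^d\cap[Y,2Y]^d$. Put $n_c=\sum_ty_{tc}^2$ and $p^c(t)=y_{tc}^2/n_c$. Then
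$n=\Theta(TY^2)$ and $D=\Theta(TL^{2d/(d+2)})$, so $T=\Omega(D/\log^2n)$.

Let $\Gamma\sim N(0,I_d/4)$. Fix $z_0$ with $\|z_0\|=d+1$, and put
$\psi(z)=\max(0,1-\|z-z_0\|)$. The ratio of the densities of $\sqrt2\,\Gamma$ and
$\Gamma$ is $2^{-d/2}e^{\|z\|^2}$, which exceeds $1$ on the support of $\psi$.
Hence $c_0:=\E\psi(\sqrt2\,\Gamma)-\E\psi(\Gamma)>0$. Define
\[
\hat g(\phi)=\frac1T\sum_{t=1}^T\max_j\psi\big(\sqrt{f_j}-y_t\big),\qquad
g(q)=\E_q\,\hat g,\qquad\epsilon=c_0/4.
\]
Changing one sample changes at most two terms of the sum, each by $O(1/Y)$. By
McDiarmid's inequality, for every $q$,
\[
\Pr_q[|\hat g-g(q)|>\epsilon]\le2\exp(-\Omega(T^2Y^2/n))=\exp(-\Omega(T)).
\]

Consider a symbol of any tuple whose row satisfies $\sqrt\lambda\in[Y/2,3Y]^d$. The
coordinates of its count vector $f$ are independent binomials, with means
$\lambda_c\to\infty$ and success probabilities $O(1/T)$. So $\sqrt f-\sqrt\lambda$
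converges in law to $\Gamma$, uniformly over such symbols. By a Chernoff bound, its
norm exceeds $L/4$ with probability $e^{-\Omega(L^2)}=o(1/T)$. Under $p$, the event
\[
\mathcal E=\big\{\|\sqrt{f_t}-y_t\|\le L/4\text{ for all }t\big\}
\]
therefore has probability $1-o(1)$, and $g(p)=\E\psi(\Gamma)+o(1)$.

Suppose that $\mathcal E$ holds, and let $\lambda=\lambda(\hat p)$. Put
$\kappa=(\log n)^{-1/4}$, and let $J$ be the set of $t$ for which no row has
$\|\sqrt{\lambda_i}-\sqrt{f_t}\|\le\kappa$. Set $\theta_t=e^{\kappa^2}$ for
$t\in J$, and $\theta_t=1$ otherwise. Then
\[
e^{\kappa^2|J|}F(\lambda,\phi)\le
\prod_i\Big(a(\lambda_i,0)+\sum_t\theta_t\,a(\lambda_i,f_t)\Big).
\]
By Lemma~\ref{lem:kernel}(a), each term in each factor is at most $1$. The points
$0,\sqrt{f_1},\dots,\sqrt{f_T}$ are $L/2$-separated, so all but one of the terms in
a factor are at most $3e^{-L^2/16}$. By Lemma~\ref{lem:kernel}(c), the factors with
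$\|\lambda_i\|_1<1$ are at most $1$, and there are at most $n$ others. The product
is thus at most $2$. Placing one row at each $f_t$ shows that $F^*(\phi)\ge1$.
Hence $\kappa^2|J|\le1+D/\log^3n$, and so $|J|=o(T)$.

Let $\Psi(z)=\E\psi(z+\Gamma)$. For each $t\notin J$, apply the convergence in law
to a symbol of $\hat p$ with $\|\sqrt{\lambda_i}-\sqrt{f_t}\|\le\kappa$. On
$\mathcal E$, this gives
\[
g(\hat p)\ge\frac1T\sum_t\Psi\big(\sqrt{f_t}-y_t\big)-o(1).
\]
Since $\E\Psi(\Gamma)=\E\psi(\sqrt2\,\Gamma)$, it follows that
$\E_p[g(\hat p)-g(p)]\ge c_0-o(1)$. The difference $g(\hat p)-g(p)$ is at most $1$,
so it exceeds $c_0/2=2\epsilon$ with probability at least
$c_0/2-o(1)\ge\epsilon$.
\end{proof}

\section{Conclusion}

For two or more populations, the best loss achievable in polynomial time and the
logarithm of the price of universality both have exponent $d/(d+2)$. Both are
determined by the number of cells that a sample can occupy. Three questions remain.
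\begin{enumerate}
\item Can Step 4 of \textsc{Posterior-PML} be derandomized with the same loss?
\item Our hard profiles contain many identical count vectors, and are not typical
samples from any tuple. Is a smaller loss achievable on typical samples?
\item Theorem~\ref{thm:tight} concerns approximate maximizers of the profile
likelihood. For $d=1$, Han \cite{Han} proves a barrier for a much broader class of
plug-in estimators. Does such a barrier hold at accuracy $n^{-1/(d+2)}$ for every
$d$?
\end{enumerate}

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:rank}}\label{app:rank}

It suffices to treat one coordinate, with vectors of dimension $O(\log n)$. We then
multiply the kernels and tensor the vectors over the $d$ coordinates. All factors
lie in $[0,1]$, so the error of the product is at most the sum of the errors.

Let $R=\lceil\sqrt{\log(1/\tau)}\rceil$. Cell $k$ consists of the integers
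$k^2\le f\le k^2+2k$. There are three cases.

\emph{Case 1: $k\le2R+2$.} Take $\underline a=a$. Let $u_k(\lambda)$ list the $O(R)$
values $a(\lambda,f)$ on the cell, and let $v(f)$ be the coordinate vector that
selects $f$.

\emph{Case 2: $k>2R+2$ and $|\sqrt\lambda-k|>R+1$.} Take $u_k(\lambda)=0$.
Lemma~\ref{lem:kernel}(a) gives $a(\lambda,f)\le e^{-R^2}\le\tau$. If $\lambda\le1$,
Lemma~\ref{lem:kernel}(c) gives $a(\lambda,f)\le\tau\lambda$.

\emph{Case 3: $k>2R+2$ and $|\sqrt\lambda-k|\le R+1$.} Here $\lambda\ge1$. From the
definition of $a$,
\[
a(\lambda,f)=a(\lambda,k^2)\,a(k^2,f)\,e^\xi,\qquad
\xi=(f-k^2)\log(\lambda/k^2).
\]
Since $|\sqrt\lambda-k|\le k/2$, we have $|\log(\lambda/k^2)|\le4(R+1)/k$, and so
$|\xi|\le8(R+1)$. Let $P(\xi)=\sum_{j<b_0}\xi^j/j!$. For a suitable $b_0=O(R^2)$,
\[
|e^\xi-P(\xi)|\le\sum_{j\ge b_0}\frac{|\xi|^j}{j!}\le2^{-b_0}e^{2|\xi|}
\le\frac\tau2\,e^\xi.
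\]
Define $\underline a(\lambda,f)=(1-\tau/2)\,a(\lambda,k^2)\,a(k^2,f)\,P(\xi)$. Then
$(1-\tau)a\le\underline a\le a$. This kernel is the inner product of the vectors
\[
u_k(\lambda)_j=(1-\tau/2)\,a(\lambda,k^2)\,\frac{\log^j(\lambda/k^2)}{j!},\qquad
v(f)_j=a(k^2,f)\,(f-k^2)^j,\qquad 0\le j<b_0.
\]
We use the same $v(f)$ in Case 2. All of these formulas can be evaluated to
polynomially many bits in polynomial time. \qed

\end{document}
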